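# The K-Partitioning Problem: The Number of Integer Variables in Compact Formulations

Claude

*Autonomous unpublished manuscript*

**Abstract**

A mixed-integer formulation of the $K$-partitioning problem is *exact* if the convex hull of its solutions projects onto the polytope of the partitions of $n$ nodes into $K$ clusters. There are $S(n,K)$ such partitions, and $\lceil\log_2 S(n,K)\rceil$ binary variables suffice for an exact formulation of polynomial size. We prove that this count is asymptotically optimal for $2\le K\le(1-\varepsilon)n$, with $\varepsilon>0$ fixed. Every exact formulation with polynomially many linear constraints, or convex constraints of bounded dimension, has at least $(1-o(1))\log_2S(n,K)$ integer variables. The integer variables may have any range and the coefficients are arbitrary.

In the same class of formulations, the minimum number of integer variables is $n-O(\sqrt n\log^2n)$ for the cut polytope, $(1-o(1))\,n\log_2n$ for the clique partitioning and quadratic assignment polytopes, and $\Theta(n\log n)$ for the linear ordering polytope. Finally, let $K$ be fixed and let the weights be independent and uniform in $[-1,1]$. A formulation of this class which admits every $K$-partition and saves a constant fraction of the integer variables misses the optimal value by a factor $\Omega(\sqrt n/\log^4n)$ with high probability.

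**Keywords:** graph partitioning, integer programming, extended formulation, lower bounds, integer centerpoint

## 1 Introduction

Let $G=(V,E)$ be the complete graph on $V=\{1,\dots,n\}$, with a weight $w_{ij}$ on each edge. A *$K$-partition* divides $V$ into exactly $K$ non-empty clusters, and its cost is the total weight of the edges whose ends share a cluster. The $K$-partitioning problem asks for a $K$-partition of least cost. The number of $K$-partitions is the Stirling number $S(n,K)$. Throughout, $\log$ denotes the logarithm in base 2.

Grötschel and Wakabayashi [12] describe partitions with one binary variable per edge, and Chopra and Rao [8] also use variables assigning nodes to clusters. Alès, Knippel and Pauchet [2] fix the number of clusters through representative variables. Alès and Knippel [1] extend this formulation and compare both versions with two node-cluster formulations. They observe that their additional variables need no integrality constraints, and that the extension strengthens the relaxation.

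This raises the question of how far continuous variables can replace integer ones. We ask for the least number of integer variables in any formulation of polynomial size whose constraints do not depend on the weights.

Fiorini et al. [11] show that the cut polytope has no linear formulation of polynomial size. Hildebrand, Weismantel and Zenklusen [13] prove that polynomial-size formulations of the matching and traveling salesman polytopes need $\Omega(\sqrt{n/\log n})$ integer variables. The closest work to ours is that of Cevallos, Weltge and Zenklusen [6]. They obtain $\Omega(n/\log n)$ for these two polytopes and for the cut polytope, even at subexponential size. Schade, Sinha and Weltge [20] obtain $\Omega(n/\log^2n)$ for stable set and knapsack problems.

The method of [6] eliminates the integer variables at exponential cost and then applies a lower bound for linear formulations. It cannot give more than $O(n)$ here, because the $K$-partitioning problem has a linear formulation of size $K3^n$ (Remark 2.2).

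A parity argument, the midpoint lemma of Lubin, Vielma and Zadik [15], gives the bound $\log S(n,K)$ if every solution is required to project onto a partition. It does not apply when solutions may project onto convex combinations of partitions. This freedom matters: it allows bipartite matchings to be formulated with no integer variable.

We show that it brings almost nothing for $K$-partitioning. Let $\mathcal F$ be any family of partitions with at most $K$ clusters. We prove that an exact formulation of $\mathcal F$ with polynomially many linear constraints, or convex constraints of bounded dimension, has at least
$$\log|\mathcal F|-O\big(\sqrt{nK}\,\log^2n\big)$$
integer variables. From this we deduce the asymptotic minimum, including its leading constant, for $2\le K\le(1-\varepsilon)n$. To our knowledge, no bound superlinear in $n$ was known for these polytopes. The only valid inequalities needed in the proof are the 2-partition inequalities, which are among those separated in the branch-and-cut algorithm of [1].

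The proof fixes all the integer variables at once, at an integer centerpoint. Such points come from the theorem of Doignon [9]; see Basu and Oertel [3]. The resulting solution is an average of many partitions. We decompose half of this average into discrete cubes, using a lemma of Natarajan [17]. On each cube we then perturb the edge variables while keeping the integer variables fixed. The perturbation is controlled by hypercontractivity, which Fawzi [10] used in a similar way for linear approximations of the semidefinite cone. Signed measures of low degree also underlie the lower bounds for linear programs in [7,14].

Section 2 defines the formulations and gives the upper bound. Section 3 contains the lower bounds, and Section 4 treats random instances.

## 2 Formulations

The *edge vector* $x^\pi\in\{0,1\}^E$ of a partition $\pi$ has $x^\pi_{ij}=1$ when $i$ and $j$ share a cluster. For a family $\mathcal F$ of partitions, $P(\mathcal F)$ is the convex hull of their edge vectors.

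### 2.1 General formulation $(F)$

We consider formulations of the form
$$
(F)\quad\begin{cases}
\text{minimize} & w^Tx(\xi)\\
\text{subject to} & A\xi=b\\
& \phi_j(\xi)\in C_j\qquad\forall j\in\{1,\dots,s\}\\
& v(\xi)\in\mathbb Z^p.
\end{cases}
$$
Here $\xi$ is a real vector of any dimension. The maps $x$, $\phi_j$ and $v$ are affine, with values in $\mathbb R^E$, $\mathbb R^d$ and $\mathbb R^p$, and the sets $C_j\subseteq\mathbb R^d$ are convex. We take $s,d\ge1$. The weights $w$ appear only in the objective.

We call $p$ the *number of integer variables*. A *solution* is a vector $\xi$ satisfying all the constraints, integrality included. The infimum of the objective over the solutions is denoted by $\operatorname{val}(w)$.

A sequence of formulations is *compact* if $s\le n^{O(1)}$ and $d=O(1)$. Constants in asymptotic statements may depend on these two bounds. Mixed-integer linear programs have $d=1$. Second-order cone programs of polynomial total dimension are also compact, since their cones split into cones of dimension 3 [4].

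Formulation $(F)$ *covers* $\mathcal F$ if each $x^\pi$ with $\pi\in\mathcal F$ equals $x(\xi)$ for some solution $\xi$. It is *exact* for $\mathcal F$ if
$$\operatorname{conv}\{x(\xi)\mid\xi\text{ is a solution}\}=P(\mathcal F).$$
For linear constraints this is the notion studied in [6,13]. Exactness for other polytopes is defined in the same way. An exact formulation covers $\mathcal F$, because each $x^\pi$ is an extreme point of $P(\mathcal F)$.

For disjoint, possibly empty, sets $U,U'\subseteq V$, let $x(U)$ be the sum of $x$ over the edges inside $U$ and $x(U,U')$ its sum over the edges between $U$ and $U'$. The *2-partition inequality* [12] is
$$x(U,U')-x(U)-x(U')\le\min(|U|,|U'|).\tag{1}$$
It holds for every partition. Indeed, a cluster with $k$ nodes in $U$ and $k'$ in $U'$ contributes $\frac12(k+k'-(k-k')^2)\le\min(k,k')$ to the left-hand side. Hence all the solutions of an exact formulation satisfy (1).

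### 2.2 Edge and node-cluster formulations

The two edge-representative formulations of [1] have $n(n-1)/2$ binary variables. The first node-cluster formulation of [1] uses variables $z_i^k\ge0$ with $\sum_{k=1}^K z_i^k=1$, whose integrality implies that of the edge variables.

A logarithmic encoding [21] reduces the count. Choose distinct vectors $c^1,\dots,c^K\in\{0,1\}^{\lceil\log K\rceil}$ and require only that $\sum_kz_i^kc^k$ be integral for each node $i$. A convex combination of distinct vertices of the unit cube is integral only if it is trivial. We thus obtain an exact formulation with $n\lceil\log K\rceil$ integer variables.

### 2.3 Index formulation

The following standard construction gives our upper bound.

**Proposition 2.1** *The $K$-partitions have a compact exact linear formulation with $\lceil\log S(n,K)\rceil$ binary variables.*

**Proof.** We number the $K$-partitions from 0, using $S(n,K)=S(n-1,K-1)+K\,S(n-1,K)$. If the index is less than $S(n-1,K-1)$, node $n$ is alone in its cluster. Otherwise we subtract this number and divide by $K$. The quotient indexes a $K$-partition of the other nodes, and the remainder selects the cluster joined by $n$. Indices out of range are replaced by 0.

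This decoding takes polynomial time, so a polynomial-size circuit of NAND gates computes $x^\pi$ from the bits of the index. Declare these bits binary. For each gate with inputs $g_1,g_2$, introduce a continuous variable $g$ with
$$1-g_1\le g\le1,\qquad 1-g_2\le g\le2-g_1-g_2.$$
By induction along the circuit, each variable takes the value of its gate. □

The same construction applies to partitions with at most or at least $K$ clusters, and to permutations.

**Remark 2.2** Without a restriction on size, no integer variable is needed. Consider the acyclic network with an arc from $(U,k)$ to $(U\cup C,k+1)$ whenever $0\le k<K$ and $C$ is non-empty and disjoint from $U$. It has at most $K3^n$ arcs. Send a unit flow from $(\emptyset,0)$ to $(V,K)$, and let $x_{ij}$ be the flow on the arcs with $i,j\in C$. Path decomposition shows that this formulation is exact.

## 3 Polyhedral results

We first prove three lemmas and combine them to construct solutions of very low cost when $p$ is small. We then derive the lower bounds.

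### 3.1 Notations

Let $2\le K\le n$. A *labeling* is a vector $y\in\{1,\dots,K\}^V$. Given a function $f:\{1,\dots,K\}^2\to\{0,1\}$, we put $x^y_{ij}=f(y_i,y_j)$ for $i<j$. For partitions, $f(a,b)=1$ exactly when $a=b$. Another choice of $f$ is used in Theorem 3.11.

In Sections 3.2 to 3.5, $f$ is arbitrary and $Y$ is a non-empty set of labelings. We assume that $(F)$ covers $Y$, and we fix for each $y\in Y$ a solution $\xi^y$ with $x(\xi^y)=x^y$. We write $v^y=v(\xi^y)$ and regard the coordinates $x_e$ and $v_k$ as functions on $Y$. For a signed measure $\lambda$ and a function $\psi$ on $Y$, we write $\lambda[\psi]=\sum_y\lambda(y)\psi(y)$.

The Euclidean norm is $\|\cdot\|$, and $\|Z\|_q=(\mathbb E|Z|^q)^{1/q}$ for a random variable $Z$. We use the inequality of Bonami ([5], [18, Theorem 9.21]): a polynomial $h$ of degree at most $k$ in independent uniform signs satisfies
$$\|h\|_q\le(q-1)^{k/2}\|h\|_2\qquad\forall q\ge2.\tag{2}$$

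A random vector $W\in\mathbb R^E$ is *admissible* if it has mean zero and identity covariance matrix, and if
$$\|\alpha^TW\|_q\le q\|\alpha\|\qquad\forall\alpha\in\mathbb R^E\quad\forall q\ge2.\tag{3}$$
We need two examples:

- $W_{ij}=u_iu_j$, where the $u_i$ are independent uniform signs. Here (3) follows from (2) with $k=2$.
- The $W_{ij}$ are independent and symmetric, with variance 1 and $|W_{ij}|\le\sqrt3$. Conditioning on their absolute values and using (2) with $k=1$ gives $\|\alpha^TW\|_q\le\sqrt{3(q-1)}\,\|\alpha\|\le q\|\alpha\|$.

### 3.2 An average which satisfies integrality

Doignon's theorem [9] states that a finite family of convex sets in $\mathbb R^p$ has a common integer point whenever each subfamily of at most $2^p$ members has one.

**Lemma 3.1** *There is a probability measure $\nu$ on $Y$ such that $\nu[v]\in\mathbb Z^p$ and $\nu(y)\le2^p/|Y|$ for all $y\in Y$.*

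**Proof.** Let $h=|Y|/2^p$. For each $D\subseteq Y$ with $|D|<h$, let $Q_D=\operatorname{conv}\{v^y\mid y\in Y\setminus D\}$. Any $2^p$ such sets $D$ miss some $y\in Y$, so the corresponding polytopes share the integer point $v^y$. By Doignon's theorem, some $v^*\in\mathbb Z^p$ lies in every $Q_D$.

Let $B$ be the polytope of the averages $\nu[v]$ over the probability measures with $\nu(y)\le1/h$ for all $y$. Suppose that $v^*\notin B$. Then some vector $\theta$ satisfies $\theta^T\beta<\theta^Tv^*$ for all $\beta\in B$. Put $D=\{y\in Y\mid\theta^Tv^y\ge\theta^Tv^*\}$.

The point $v^*$ is not a convex combination of the $v^y$ with $y\notin D$, so $|D|\ge h$. The uniform average of $v$ over $D$ therefore belongs to $B$. This contradicts the choice of $\theta$. □

### 3.3 Cubes of labelings

A *pattern* of size $t$ consists of a set $T$ of $t$ nodes and two labels $a_i<b_i$ for each $i\in T$. A *cube* on this pattern is a family of labelings $y(\tau)$, indexed by $\tau\in\{-1,1\}^T$, such that for all $i\in T$
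$$y_i(\tau)=a_i\ \text{ if }\tau_i=1,\qquad y_i(\tau)=b_i\ \text{ if }\tau_i=-1.$$
The labels outside $T$ may depend on $\tau$ in any way.

The next lemma is a form of Natarajan's lemma [17]. We prove it by Pajor's counting argument [19].

**Lemma 3.2** *Every set of at least $n^{3t}$ labelings contains a cube on a pattern of size $t$.*

**Proof.** Say that a set $Y'$ *realizes* a pattern if it contains a cube on it. We show by induction on the number of nodes that $Y'$ realizes at least $|Y'|$ patterns, the empty pattern included. This is clear when there is no node.

Otherwise, split $Y'$ into $Y'_1,\dots,Y'_K$ according to the label of the last node. Each $Y'_a$ realizes at least $|Y'_a|$ patterns on the other nodes. If such a pattern is realized by exactly $k\ge1$ of the sets $Y'_a$, then $Y'$ realizes it and $\binom k2$ extensions of it to the last node. Since $1+\binom k2\ge k$, the claim follows.

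There are at most $\sum_{j<t}n^{3j}<n^{3t}$ patterns of size less than $t$. Hence a pattern of size at least $t$ is realized, and so are its restrictions. □

For $i<j$ in $T$, the value of $x_{ij}$ on a cube depends only on $\tau_i$ and $\tau_j$. Its coefficient of $\tau_i\tau_j$ is
$$\gamma_{ij}=\tfrac14\big(f(a_i,a_j)-f(a_i,b_j)-f(b_i,a_j)+f(b_i,b_j)\big).\tag{4}$$
We call the edge $ij$ *active* in the pattern if $\gamma_{ij}\ge\frac14$.

For partitions, $ij$ is active whenever $a_i=a_j$. Grouping the nodes of $T$ by the value of $a_i$ and using convexity, we see that every pattern of size $t$ then has at least
$$\frac{t(t-K)}{2K}\tag{5}$$
active edges.

### 3.4 A feasibility criterion

We now fix a measure $\nu$ given by Lemma 3.1 and denote its support by $Y_\nu$.

**Lemma 3.3** *There is a set $\Psi$ of at most $(d+1)s$ functions on $Y_\nu$, each with $\nu[\,|\psi|\,]=1$, which has the following property. If a signed measure $\lambda$ on $Y_\nu$ satisfies*
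$$\lambda[1]=0,\qquad\lambda[v]=0,\qquad|\lambda[\psi]|\le\frac1{d+1}\quad\forall\psi\in\Psi,\tag{6}$$
*then $\xi=\sum_y(\nu(y)+\lambda(y))\,\xi^y$ is a solution of $(F)$.*

**Proof.** For each $j$, let $H_j$ be the space of functions on $Y_\nu$ spanned by the constant 1 and the $d$ coordinates of $y\mapsto\phi_j(\xi^y)$. Give it the norm $\nu[\,|\psi|\,]$. By Auerbach's lemma, $H_j$ has a basis of unit vectors in which the coordinates of any vector are bounded in absolute value by its norm. Let $\Psi$ be the union of these bases.

Assume (6). The coefficients defining $\xi$ sum to 1, so $A\xi=b$ and $v(\xi)=\nu[v]\in\mathbb Z^p$.

Fix $j$. By the choice of the basis, $|\lambda[\psi]|\le\nu[\,|\psi|\,]$ for all $\psi\in H_j$. The Hahn–Banach theorem gives a function $g_j$ with $|g_j|\le1$ such that $\lambda[\psi]=\nu[g_j\psi]$ on $H_j$. The measure $(1+g_j)\nu$ is non-negative and agrees with $\nu+\lambda$ on $H_j$. In particular its mass is 1. Thus $\phi_j(\xi)$ is a convex combination of the points $\phi_j(\xi^y)$, and it lies in $C_j$. □

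The measure $\nu+\lambda$ may have negative entries. Each constraint sees a true probability measure, but this measure varies with the constraint.

### 3.5 Solutions of low cost

**Theorem 3.4** *Suppose that $(F)$ covers $Y$. Let $t\ge1$ and $m>p$ be integers such that $2^{p+2}n^{3t}\le|Y|$ and every pattern of size $t$ has at least $m$ active edges. Put*
$$q=14+4\log n+\log((d+1)s).$$
*Then every admissible $W$ satisfies*
$$\mathbb E\operatorname{val}(W)\le-\frac{m-p}{64(d+1)q^2}.\tag{7}$$

**Proof.** Take $\nu$ and $\Psi$ as above and let $R=(d+1)s$.

*Step 1: decomposition into cubes.* Let $Y_0$ be the set of $y\in Y_\nu$ such that $|\psi(y)|\le4R$ for all $\psi\in\Psi$. Markov's inequality gives $\nu(Y_0)\ge\frac34$.

Start with the restriction of $\nu$ to $Y_0$. While the support of the current measure has at least $n^{3t}$ elements, Lemma 3.2 provides a cube $c$ in this support, on a pattern of size $t$. Subtract the largest multiple $\mu_c\sigma_c$ of the uniform probability measure $\sigma_c$ on $c$ which leaves the measure non-negative.

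The support shrinks at each step, so the process ends. The remaining mass is at most $n^{3t}2^p/|Y|\le\frac14$. We have obtained cubes contained in $Y_0$ such that
$$\sum_c\mu_c\sigma_c\le\nu,\qquad\frac12\le\sum_c\mu_c\le1.\tag{8}$$

*Step 2: directions which fix the integer variables.* Consider one of these cubes $c$, with node set $T$ and labelings $y(\tau)$. For a function $\psi$, define $\hat\psi^c\in\mathbb R^E$ by
$$\hat\psi^c_{ij}=2^{-t}\sum_\tau\psi(y(\tau))\,\tau_i\tau_j\quad\text{if }i,j\in T,$$
and $\hat\psi^c_{ij}=0$ otherwise. Let $L_c$ be the space of vectors which are supported on the active edges of $c$ and orthogonal to $\hat v_1^c,\dots,\hat v_p^c$. Then $\dim L_c\ge m-p$. Let $\Pi_c$ be the orthogonal projection of $\mathbb R^E$ onto $L_c$.

For $w\in\mathbb R^E$, define a function on each cube and a signed measure by
$$h_{c,w}(y(\tau))=\sum_{i,j\in T,\ i<j}(\Pi_cw)_{ij}\,\tau_i\tau_j,\qquad\lambda_w=\sum_c\mu_c\,h_{c,w}\,\sigma_c.$$
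Since $\Pi_c$ is symmetric, every function $\psi$ satisfies
$$\lambda_w[\psi]=w^T\alpha(\psi),\qquad\text{where }\alpha(\psi)=\sum_c\mu_c\Pi_c\hat\psi^c.\tag{9}$$
We have $\hat1^c=0$ and $\Pi_c\hat v_k^c=0$ for all $k$. Hence $\lambda_w[1]=0$ and $\lambda_w[v]=0$ for all $w$.

*Step 3: effect on the constraints.* Let $\psi\in\Psi$ and $q'=q/(q-1)$. For a unit vector $\beta\in\mathbb R^E$, the number $\beta^T\hat\psi^c$ is the average over $c$ of $\psi$ times a polynomial in $\tau$ of degree at most 2 and of 2-norm at most 1. Hölder's inequality and (2) give
$$\|\hat\psi^c\|\le q\,\sigma_c\big[|\psi|^{q'}\big]^{1/q'}.$$
We sum over the cubes and use Hölder's inequality again, together with (8) and the bound $|\psi|\le4R$ on $Y_0$:
$$\|\alpha(\psi)\|\le q\Big(\sum_c\mu_c\,\sigma_c\big[|\psi|^{q'}\big]\Big)^{1/q'}\le q\Big((4R)^{q'-1}\,\nu[\,|\psi|\,]\Big)^{1/q'}=q\,(4R)^{1/q}\le2q.$$

By (3) and (9), $\|\lambda_W[\psi]\|_q\le2q^2$. Call $w$ *good* if $|\lambda_w[\psi]|\le4q^2$ for all $\psi\in\Psi$. Markov's inequality and a union bound yield
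$$\Pr(W\text{ is not good})\le R\,2^{-q}=2^{-14}n^{-4}.\tag{10}$$

Let $\delta=1/(4(d+1)q^2)$. When $w$ is good, the measure $-\delta\lambda_w$ satisfies (6). The zero measure always does. With $\bar x=\nu[x]$, Lemma 3.3 therefore gives
$$\operatorname{val}(w)\le w^T\bar x-\delta\,\Gamma(w)\,\mathbf 1_{\{w\text{ good}\}},\qquad\text{where }\Gamma(w)=\sum_{e\in E}w_e\,\lambda_w[x_e].\tag{11}$$

*Step 4: effect on the cost.* By (9) and the covariance condition on $W$,
$$\mathbb E\,\Gamma(W)=\sum_{e\in E}\alpha(x_e)_e=\sum_c\mu_c\sum_{e\in E}\big(\Pi_c\hat x_e^c\big)_e.$$
If $e$ is not an active edge of $c$, its term is zero by the definition of $L_c$. If $e$ is active, then $\hat x_e^c$ is $\gamma_e$ times the unit vector of $e$, and its term is $\gamma_e(\Pi_c)_{ee}\ge\frac14(\Pi_c)_{ee}$. The diagonal of $\Pi_c$ vanishes outside the active edges and sums to $\dim L_c$. With (8) we get
$$\mathbb E\,\Gamma(W)\ge\frac{m-p}8.$$

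It remains to discard the weights which are not good. Since $|x_e|\le1$, Bessel's inequality gives $\|\hat x_e^c\|\le1$, and so $\|\alpha(x_e)\|\le1$. By (3),
$$\|\Gamma(W)\|_2\le\sum_{e\in E}\|W_e\|_4\,\|W^T\alpha(x_e)\|_4\le16|E|\le8n^2.$$
By the Cauchy–Schwarz inequality and (10), the weights which are not good contribute at most $8n^2\cdot2^{-7}n^{-2}=\frac1{16}$ to $\mathbb E\,\Gamma(W)$. As $m-p\ge1$, the good weights contribute at least $(m-p)/16$. Taking expectations in (11) and using $\mathbb EW=0$ proves (7). □

### 3.6 Arbitrary families of partitions

**Theorem 3.5** *There is an absolute constant $C$ with the following property. Let $2\le K\le n$ and let $\mathcal F$ be a non-empty family of partitions of $V$ with at most $K$ clusters. If $(F)$ covers $\mathcal F$ and all its solutions satisfy the 2-partition inequalities, then*
$$p\ge\log|\mathcal F|-C\sqrt{dnK}\,\log n\,\log(dsn).\tag{12}$$
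*In particular, (12) holds if $(F)$ is exact for $\mathcal F$.*

**Proof.** Let $Y$ contain one labeling for each partition of $\mathcal F$, and put
$$t=\Big\lfloor\frac{\log|\mathcal F|-p-2}{3\log n}\Big\rfloor.$$
Let $q$ be as in Theorem 3.4, so that $q=O(\log(dsn))$. Since $\log|\mathcal F|-p\le2+3(t+1)\log n$, it suffices to prove that $t\le13q\sqrt{dnK}$. We may assume $t>K$. By (5), every pattern of size $t$ has at least $m=\lceil t(t-K)/(2K)\rceil$ active edges.

Take $W_{ij}=u_iu_j$, and let $U$ and $U'$ be the sets of nodes with $u_i=1$ and $u_i=-1$. By (1), every solution satisfies
$$W^Tx=x(U)+x(U')-x(U,U')\ge-n/2.$$
If $m>p$, Theorem 3.4 thus gives $m-p\le32(d+1)q^2n$. This inequality is trivially true if $m\le p$.

Since $p\le\log|\mathcal F|\le n\log n$, we obtain $m\le33(d+1)q^2n$. Hence $(t-K)^2\le2Km\le132\,dq^2nK$, and so $t\le K+12q\sqrt{dnK}\le13q\sqrt{dnK}$. □

The family $\mathcal F$ is arbitrary, so the theorem also applies under size, capacity or connectivity constraints on the clusters.

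**Remark 3.6** Some error term is necessary. For $K=n/2$, the perfect matchings between two halves of $V$ form a family with $\log|\mathcal F|=\Theta(n\log n)$. It has a compact exact formulation with $p=0$.

### 3.7 Exactly $K$ clusters

We use the estimates
$$K^{n-K}\le S(n,K)\le2^nK^{n-K}.\tag{13}$$
For the first, place nodes $1,\dots,K$ in distinct clusters and assign the others freely. For the second, choose the lowest node of each cluster and then assign the others.

**Theorem 3.7** *Let $2\le K\le n$. Suppose that a compact formulation covers the $K$-partitions and that its solutions satisfy the 2-partition inequalities. Then*
$$p\ge\log S(n,K)-O\big(\min\{\sqrt{nK}\log^2n,\ n\log\log n\}\big).\tag{14}$$
*For fixed $\varepsilon>0$ and $2\le K\le(1-\varepsilon)n$, the minimum number of integer variables in a compact exact formulation is therefore $(1-o(1))\log S(n,K)$, uniformly in $K$.*

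**Proof.** The first error term comes from Theorem 3.5. Let $K_0=\lfloor n/\log^4n\rfloor$, with $n$ large enough that $K_0\ge2$. If $K\le K_0$, this term is $O(n)$ and (14) follows.

If $K>K_0$, choose a set $V'$ of $n-K+K_0$ nodes. Adding the other nodes as singletons turns any $K_0$-partition of $V'$ into a $K$-partition of $V$. Keep only the coordinates of $x$ inside $V'$. The resulting formulation covers the $K_0$-partitions of $V'$, and its solutions satisfy the 2-partition inequalities on $V'$. Theorem 3.5 and (13) give
$$p\ge(n-K)\log K_0-O(n)\ge(n-K)\log K-O(n\log\log n).$$
The upper estimate in (13) now yields (14).

We finally compare the error with $\log S(n,K)\ge\varepsilon n\log K$. For $K\le\sqrt n$ the first error term is $o(n)$. For $K>\sqrt n$ the second is $o(n\log K)$. Proposition 2.1 gives the matching upper bound. □

In particular, the encoded node-cluster formulation of Section 2.2 is asymptotically optimal when $K=o(n)$ and $K$ either is a power of two or tends to infinity.

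### 3.8 At least $K$ clusters or at most $K$ clusters

**Corollary 3.8** *Let $\mathcal F$ be the family of all partitions with at most $K$ clusters, where $2\le K\le n$, or with at least $K$ clusters, where $K\le(1-\varepsilon)n$ for a fixed $\varepsilon>0$. The minimum number of integer variables in a compact exact formulation of $\mathcal F$ is $(1-o(1))\log|\mathcal F|$. More precisely, it is*

(i) *$n-O(\sqrt n\log^2n)$ for the cut polytope;*

(ii) *$n\log n-O(n\log\log n)$ for the clique partitioning polytope, in which the number of clusters is free.*

**Proof.** Choose an allowed number of clusters $K'\ge2$ which maximizes $S(n,K')$. Then $|\mathcal F|\le nS(n,K')$, and (14) applies with $K'$.

In the case of at most $K\le\sqrt n$ clusters, the error is $o(n)$ and $\log|\mathcal F|\ge n-1$. In all other cases (13) shows that $\log|\mathcal F|=\Omega(n\log n)$, while the error is $O(n\log\log n)$.

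The cut polytope is the image under $x\mapsto\mathbf 1-x$ of the polytope for at most two clusters, which gives (i). For (ii), apply (14) and (13) with $K_0$ clusters, and note that there are at most $n^n$ partitions. The upper bounds come from Section 2.3. □

### 3.9 Related polytopes

The case $K=2$ of Theorem 3.5 applies to every binary quadratic program, whatever its feasible set.

**Corollary 3.9** *Let $Z\subseteq\{0,1\}^n$ be non-empty. Every compact exact formulation of $\operatorname{conv}\{(z_iz_j)_{i\le j}\mid z\in Z\}$ has at least $\log|Z|-O(\sqrt n\log^2n)$ integer variables.*

**Proof.** The map $x_{ij}=1-z_i^2-z_j^2+2z_iz_j$ is affine in the products. It sends $z$ to the edge vector of a partition with at most two clusters, and at most two vectors $z$ give the same partition. We apply Theorem 3.5 to the image. □

The *quadratic assignment polytope* is the convex hull of the vectors $(z_{ia}z_{jb})_{i,a,j,b}$, where $z$ ranges over the $n\times n$ permutation matrices.

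**Corollary 3.10** *The minimum number of integer variables in a compact exact formulation of the quadratic assignment polytope is $n\log n-O(n\log\log n)$.*

**Proof.** Divide the $n$ columns into $K_0=\lfloor n/\log^4n\rfloor$ blocks of sizes $n_k\le\lceil n/K_0\rceil$. Let $x_{ij}$ be the sum of $z_{ia}z_{jb}$ over the pairs of columns $(a,b)$ lying in a common block. This linear map sends the polytope onto $P(\mathcal F)$ for a family $\mathcal F$ of $K_0$-partitions with
$$\log|\mathcal F|\ge\log\frac{n!}{K_0!\,\prod_kn_k!}\ge n\log n-O(n\log\log n).$$
The error in (12) is $O(n)$. Conversely, $\lceil\log n!\rceil$ binary variables suffice. □

The *linear ordering polytope* is the convex hull of the vectors of the linear orders of $V$, where $x_{ij}$, for $i<j$, is 1 if $i$ precedes $j$ and 0 otherwise.

**Theorem 3.11** *The minimum number of integer variables in a compact exact formulation of the linear ordering polytope is $\Theta(n\log n)$.*

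**Proof.** Again $\lceil\log n!\rceil$ binary variables suffice. Suppose that a compact exact formulation has $p\le\frac16n\log n$. Let $K=\lfloor n^{1/5}\rfloor$, let $Y$ contain all $K^n$ labelings, and let $f(a,b)=1$ exactly when $a\le b$. Then $x^y$ is the vector of the order which sorts the nodes by label and breaks ties by index. The formulation therefore covers $Y$.

The integer $t=\lfloor(n\log K-p-2)/(3\log n)\rfloor$ is $\Omega(n)$. By (4), an edge with $(a_i,b_i)=(a_j,b_j)$ has $\gamma_{ij}=\frac14$. Every pattern of size $t$ thus has at least $t(t-K^2)/(2K^2)=\Omega(n^{8/5})$ active edges. For independent uniform signs $W_{ij}$, Theorem 3.4 gives
$$\mathbb E\operatorname{val}(W)\le-\Omega(n^{8/5}/\log^2n).$$

By exactness, $\operatorname{val}(W)$ is the minimum of $n!$ sums of at most $|E|$ independent signs. The maximal inequality for subgaussian variables gives $\mathbb E\operatorname{val}(W)\ge-\sqrt{2|E|\ln n!}=-O(n^{3/2}\sqrt{\log n})$. The two bounds are incompatible for large $n$. □

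## 4 Random instances

A formulation with fewer integer variables might still give good bounds on typical instances. We show that it does not for independent weights uniform in $[-1,1]$. Up to scaling, this is the distribution of data set $D_2$ in [1].

**Theorem 4.1** *Fix $K\ge2$ and $\varepsilon>0$. Let $(F)$ be a compact formulation which covers the $K$-partitions and has $p\le(1-\varepsilon)\log S(n,K)$. Let the weights be independent and uniform in $[-1,1]$. For large $n$, with probability at least $1-3e^{-n}$,*
$$\operatorname{val}(w)\le-\Omega\Big(\frac{n^2}{\log^4n}\Big),$$
*whereas every $K$-partition $\pi$ satisfies $|w^Tx^\pi|\le n^{3/2}\sqrt{1+\ln K}$.*

**Proof.** We may add the constraints $0\le x_e\le1$. The formulation remains compact, still covers the $K$-partitions, and its value does not decrease.

Take one labeling per $K$-partition and put $t=\lfloor(\varepsilon\log S(n,K)-2)/(3\log n)\rfloor=\Omega(n/\log n)$. By (5) we can take $m=\Omega(n^2/\log^2n)$, while $p=O(n)$. Theorem 3.4 with $W=\sqrt3\,w$ gives $\mathbb E\operatorname{val}(w)\le-\Omega(n^2/\log^4n)$.

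Changing one weight changes $\operatorname{val}(w)$, and each $w^Tx^\pi$, by at most 2. By the bounded differences inequality [16], each of these quantities deviates from its mean by more than $\eta$ in a given direction with probability at most $\exp(-\eta^2/n^2)$. We apply this to $\operatorname{val}(w)$ with $\eta=n^{3/2}$. We then apply it in both directions to each of the at most $K^n$ partitions, with $\eta=n^{3/2}\sqrt{1+\ln K}$. □

The constraints $0\le x_e\le1$ alone give the bound $-|E|$. On these instances, a compact formulation which covers the $K$-partitions with 99% of the required integer variables improves on this trivial bound by at most a factor $O(\log^4n)$.

## 5 Conclusion

For $2\le K\le(1-\varepsilon)n$, a compact exact formulation of the $K$-partitioning problem needs asymptotically as many integer variables as there are bits in the index of a partition. Additional continuous variables, general integer variables and second-order cone constraints do not change this count.

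Three questions remain open. For linear formulations with $K=2$, Theorem 3.5 gives $(1-o(1))n$ as long as $\log s=o(\sqrt n/\log n)$, whereas the weaker bound of [6] covers larger sizes. We do not know the exact trade-off between $s$ and $p$. Our bounds also say nothing about formulations with a semidefinite constraint of order $n$, for which $d$ is too large in (12). Finally, the proof needs more active edges than integer variables, and we have not been able to extend it to the traveling salesman polytope.
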